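# A Short Proof of a Theorem on Explicit Port-Hamiltonian Models of Multi-Bond Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Pfeifer, Caspart, Pfeiffer, Muller, Krebs and Hohmann converts a state-modulated multi-bond graph with linear resistors into an explicit port-Hamiltonian system. It assumes a rank condition on storages and sources, and a symmetric positive semi-definite input-output form of the resistors. It also shows that a weaker rank condition is necessary if the sources act as inputs. We prove all four parts of the theorem, including its matrix formulas, by elementary linear algebra. The main step writes the junction structure in wave variables and removes the interior waves one scalar at a time. As in the original, all statements are pointwise in the state. The printed theorem needs two corrections, which an example shows to be unavoidable: one formula lacks a minus sign, and the splitting of the resistive ports may depend on the state.

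## 1 Introduction

**Motivation:** A bond graph describes a physical system by implicit equations, whereas most port-Hamiltonian design methods need an explicit port-Hamiltonian system (PHS). Pfeifer et al. [1, Theorem 3.1] give conditions and formulas for passing from one to the other. Their proof uses eleven lemmas, propositions and corollaries, one of which imports a composition theorem for Dirac structures. We give a proof with two short lemmas and no imported theorem.

**Related literature:** The method of [1] is developed further in [2,3]. Our numbering, comparisons and corrections refer to [1]. Implicit port-Hamiltonian models of bond graphs go back to [4]. Recently, Guiver [5] obtained necessary and sufficient rank conditions for explicit models in a different setting, that of networks described by hypergraphs.

To eliminate the interior bonds, [1] applies the composition theorem of [6]. One can instead use the composition of Lagrangian relations [7, Lemma 5.2]. That route works with orthogonal complements for an indefinite form, and it yields a subspace whose kernel matrices still have to be found.

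We use wave variables, which are classical for bond graphs [8,9]. Cervera, van der Schaft and Baños [10] compose Dirac structures in these variables by the Redheffer star product. Theirs is the work closest to our treatment of the junction structure. It is also known that feedback preserves unitarity even when the feedback block is singular [11, Theorem 3.8]; see also [12]. Away from the singular case, Neretin [13, Proposition 0.1] factors this reduction into one-dimensional steps. Thus the statements of our two lemmas are not new. What we exploit is that in one dimension the singular case is trivial.

Our rank argument is a condensed, transposed form of the one that [1] adapts from Bloch and Crouch [14]. The substitution that removes the resistors is standard [15,16,1].

**Contributions:** We prove [1, Theorem 3.1] under its original hypotheses, with the two corrections in Remark 3.2. Each part is simplified.

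1. Scalar substitution replaces the composition theorem and produces the kernel matrices directly. It needs no interconnection structure, orthogonal complement or generalised inverse.
2. A test on one vector replaces the chain of image inclusions.
3. One identity shows both that the resistors can be eliminated and that the dissipation matrix is positive semi-definite. It replaces the diagonalisation and the case analysis of spectra.
4. Necessity follows from the power balance alone, without any result on existence or uniqueness of input-output representations.

**Paper organisation:** Sections 2 and 3 give the setting and the theorem. Section 4 contains the entire proof. Section 5 records the resulting algorithm, Section 6 gives the example behind the corrections, and Section 7 concludes. Appendix A recalls the definition of a Dirac structure.

**Notation:** We write $(A\ B)$ for horizontal and $(A;B)$ for vertical concatenation. The Euclidean norm is $|\cdot|$, and $\mathbb O(k)$ is the set of orthogonal $k\times k$ matrices. The notation $A\succeq0$ means that $A$ is symmetric and positive semi-definite.

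## 2 Problem definition

We adopt the setting of [1]. An $N$-dimensional *bond graph* is a finite directed graph. Its edges are called bonds, and bond $j$ carries a flow $f_j\in\mathbb R^N$ and an effort $e_j\in\mathbb R^N$. Its vertices are called elements and are of two kinds.

The *exterior* elements are storages (C), resistors (R), flow sources (Sf) and effort sources (Se). Each has one bond, whose other end is an interior element. This bond points towards a storage or resistor and away from a source. There are $n_\alpha$ exterior elements of type $\alpha$, and $f_\alpha,e_\alpha$ collect their variables.

The *interior* elements are junctions, transformers and gyrators. At a given interior element, put $\varepsilon_j=1$ for each entering bond and $\varepsilon_j=-1$ for each leaving bond. A transformer or gyrator has one entering bond $j$ and one leaving bond $k$. The laws are

$$
\begin{aligned}
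&\text{0-junction:}&&\text{all } e_j \text{ are equal},&&\textstyle\sum_j\varepsilon_jf_j=0,\\
&\text{1-junction:}&&\text{all } f_j \text{ are equal},&&\textstyle\sum_j\varepsilon_je_j=0,\\
&\text{transformer:}&&f_j=U(x)f_k,&&e_k=U(x)^\top e_j,\\
&\text{gyrator:}&&e_j=V(x)f_k,&&e_k=V(x)^\top f_j.
\end{aligned}\tag{1}
$$

Here $x\in\mathcal X=\mathbb R^{Nn_{\rm C}}$ is the state of the storages. For a differentiable energy function $H:\mathcal X\to\mathbb R_{\ge0}$, the storages obey

$$
f_{\rm C}=\dot x,\qquad e_{\rm C}=\nabla H(x).\tag{2}
$$

**Assumption 2.1.** Transformers, gyrators and resistors are modulated by $x$ only.

**Assumption 2.2.** The resistors obey

$$
f_{\rm R}=D(x)e_{\rm R},\qquad D(x)\succeq0.\tag{3}
$$

Put $n=N(n_{\rm C}+n_{\rm R}+n_{\rm Sf}+n_{\rm Se})$. The exterior flows, oriented towards the interior, and the exterior efforts are

$$
\varphi=(-f_{\rm C};-f_{\rm R};f_{\rm Sf};f_{\rm Se}),\qquad e=(e_{\rm C};e_{\rm R};e_{\rm Sf};e_{\rm Se}).
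$$

The junction structure is described by the set $\mathcal D(x)$ of all $(\varphi,e)\in\mathbb R^n\times\mathbb R^n$ that extend to a solution of (1) at all interior elements.

**Definition 2.3.** An *explicit PHS* is a system

$$
\begin{aligned}
\dot x&=(J-R)\nabla H+(G-P)u,\\
y&=(G+P)^\top\nabla H+(M+S)u,
\end{aligned}\tag{4}
$$

whose matrices are functions of $x$ and satisfy, at every $x$,

$$
J=-J^\top,\qquad M=-M^\top,\qquad Q:=\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}\succeq0.\tag{5}
$$

**Property 2.4.** The input and output of (4) are

$$
u_{\rm P}:=(f_{\rm Sf};e_{\rm Se}),\qquad y_{\rm P}:=(e_{\rm Sf};f_{\rm Se}).\tag{6}
$$

A PHS with this property *formulates* the bond graph if, at every $x$, the triples $(\dot x,u,y)$ satisfying (4) are exactly those that extend to a solution of (1)–(3).

**Problem 2.5.** Give conditions for such a formulation to exist, and compute its matrices.

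## 3 Main theoretical result

The argument $x$ of the matrices is suppressed from now on.

**Theorem 3.1** (Pfeifer et al. [1], corrected as in Remark 3.2). *Consider an $N$-dimensional bond graph satisfying Assumption 2.1.*

*(i) For every $x$, the set $\mathcal D(x)$ is a Dirac structure. It has a kernel representation*

$$
\mathcal D(x)=\{(\varphi,e)\mid F\varphi+Ee=0\}\tag{7a}
$$

*with $n\times n$ matrices satisfying*

$$
EF^\top+FE^\top=0,\qquad\operatorname{rank}(F\ E)=n.\tag{7b}
$$

*(ii) Take any such representation. Partition it as $F=(F_{\rm C}\ F_{\rm R}\ F_{\rm Sf}\ F_{\rm Se})$, and likewise $E$. Suppose that*

$$
\operatorname{rank}(F_{\rm C}\ E_{\rm Sf}\ F_{\rm Se})=N(n_{\rm C}+n_{\rm Sf}+n_{\rm Se})\quad\text{for all }x.\tag{8}
$$

*Then, at each $x$, the columns of $F_{\rm R}$ can be split into $F_{\rm R,1}$ and $F_{\rm R,2}$ so that*

- *(a) $X_1:=(F_{\rm C}\ F_{\rm R,1}\ E_{\rm Sf}\ F_{\rm Se})$ has full column rank;*
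- *(b) $\operatorname{rank}X_1=\operatorname{rank}(F_{\rm C}\ F_{\rm R}\ E_{\rm Sf}\ F_{\rm Se})$.*

*For any such splitting, split $E_{\rm R},f_{\rm R},e_{\rm R}$ in the same way and put*

$$
u_{\rm C}=e_{\rm C},\quad y_{\rm C}=-f_{\rm C},\quad u_{\rm R}=(e_{\rm R,1};-f_{\rm R,2}),\quad y_{\rm R}=(-f_{\rm R,1};e_{\rm R,2}).\tag{9}
$$

*Then $\mathcal D(x)$ is the solution set of*

$$
\begin{pmatrix}y_{\rm C}\\y_{\rm R}\\y_{\rm P}\end{pmatrix}
=\underbrace{\begin{pmatrix}
Z_{\rm CC}&-Z_{\rm CR}&-Z_{\rm CP}\\
Z_{\rm CR}^\top&Z_{\rm RR}&-Z_{\rm RP}\\
Z_{\rm CP}^\top&Z_{\rm RP}^\top&Z_{\rm PP}
\end{pmatrix}}_{Z}
\begin{pmatrix}u_{\rm C}\\u_{\rm R}\\u_{\rm P}\end{pmatrix},\tag{10}
$$

*where $Z=-Z^\top$ is given by*

$$
Z=-X^{-1}Y,\qquad
\begin{aligned}
X&=(F_{\rm C}\ F_{\rm R,1}\ E_{\rm R,2}\ E_{\rm Sf}\ F_{\rm Se}),\\
Y&=(E_{\rm C}\ E_{\rm R,1}\ F_{\rm R,2}\ F_{\rm Sf}\ E_{\rm Se}).
\end{aligned}\tag{11}
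$$

*(iii) In addition, let (2) and Assumption 2.2 hold. Suppose that, at every $x$, relation (3) can be written as*

$$
u_{\rm R}=-\tilde Ry_{\rm R},\qquad\tilde R\succeq0.\tag{12}
$$

*Then $\tilde K=(I+\tilde RZ_{\rm RR})^{-1}$ exists, and the bond graph is formulated by an explicit PHS with state $x$, Hamiltonian $H$ and Property 2.4. With $A=\tilde K\tilde R-\tilde R\tilde K^\top$ and $B=\tilde K\tilde R+\tilde R\tilde K^\top$, its matrices are*

$$
\begin{aligned}
J&=-Z_{\rm CC}-\tfrac12Z_{\rm CR}AZ_{\rm CR}^\top,& R&=\tfrac12Z_{\rm CR}BZ_{\rm CR}^\top,\\
G&=Z_{\rm CP}+\tfrac12Z_{\rm CR}AZ_{\rm RP},& P&=-\tfrac12Z_{\rm CR}BZ_{\rm RP},\\
M&=Z_{\rm PP}+\tfrac12Z_{\rm RP}^\top AZ_{\rm RP},& S&=\tfrac12Z_{\rm RP}^\top BZ_{\rm RP}.
\end{aligned}\tag{13}
$$

*(iv) For a bond graph with the laws (1)–(3), conditions (8) and (12) together are sufficient for an explicit formulation. Condition (8) implies*

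$$
\operatorname{rank}(E_{\rm Sf}\ F_{\rm Se})=N(n_{\rm Sf}+n_{\rm Se})\quad\text{for all }x,\tag{14}
$$

*and (14) is necessary for an explicit formulation with Property 2.4.*

**Remark 3.2.** The statement differs from the printed one in two places. First, [1, eq. (8a)] omits the minus sign in (11), although the sign appears in the proof there. Second, [1] asserts that a splitting with (a) and (b) for all $x$ always exists. This is true if the splitting may vary with $x$, and false otherwise. Whenever one splitting does work for all $x$, Theorem 3.1 applies to it. Section 6 shows that both corrections are needed.

**Remark 3.3.** As in [1], no regularity in $x$ is asserted. Section 6 shows that the matrices (13) can be discontinuous even for smooth ratios. See [17] for the difficulties that arise when regularity is required of eliminated variables.

## 4 Proof of Theorem 3.1

Fix $x\in\mathcal X$. Sections 4.1 to 4.4 prove parts (i) to (iv) in turn.

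### 4.1 Description of the junction structure by an orthogonal matrix

At an interior element, define the *incoming wave* $a_j=e_j+\varepsilon_jf_j$ and the *outgoing wave* $b_j=e_j-\varepsilon_jf_j$ of each of its bonds. This change of variables is invertible.

**Lemma 4.1.** *The laws of an interior element are equivalent to $b=Ta$ for an orthogonal matrix $T$, where $a$ and $b$ collect its incoming and outgoing waves.*

*Proof.* Every solution of the element's laws satisfies

$$
|a|^2-|b|^2=4\sum_j\varepsilon_je_j^\top f_j=0.
$$

For a junction, this follows by taking the common effort or flow out of the sum. For a transformer, $e_j^\top f_j=e_j^\top Uf_k=e_k^\top f_k$. For a gyrator, $e_j^\top f_j=f_k^\top V^\top f_j=e_k^\top f_k$.

In (1), an element with $m$ bonds has $m$ vector equations. They therefore read $\Phi a+\Psi b=0$ with square matrices $\Phi,\Psi$. If $\Psi b=0$, then $(0,b)$ is a solution, so $|b|=0$. Hence $\Psi$ is invertible, and $T=-\Psi^{-1}\Phi$ preserves norms. ∎

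On an interior bond, $\varepsilon_j$ has opposite signs at the two ends. So each of $e_j+f_j$ and $e_j-f_j$ is outgoing at one end and incoming at the other. Collect all these interior waves in a vector $w$. The remaining waves lie on the exterior bonds, and from now on we denote them by $a=e+\varphi$ and $b=e-\varphi$. By Lemma 4.1, the laws of all interior elements together are

$$
\begin{pmatrix}b\\w\end{pmatrix}=T\begin{pmatrix}a\\w\end{pmatrix}.\tag{15}
$$

Up to permutations of rows and columns, this $T$ is block diagonal with one orthogonal block per element. It is therefore orthogonal.

**Lemma 4.2.** *For every $T\in\mathbb O(k+\ell)$ there is $\Sigma\in\mathbb O(k)$ such that (15) has a solution $w\in\mathbb R^\ell$ if and only if $b=\Sigma a$.*

*Proof.* We may remove the entries of $w$ one after another, so it suffices to treat $\ell=1$. Write

$$
T=\begin{pmatrix}T_0&p\\q^\top&d\end{pmatrix},\qquad\text{so that}\qquad b=T_0a+pw,\quad(1-d)w=q^\top a.
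$$

If $d\neq1$, the second equation determines $w$. If $d=1$, then $p=q=0$, because the last row and column of $T$ are unit vectors, and so $w$ is arbitrary. The equivalence thus holds with

$$
\Sigma=\begin{cases}T_0+pq^\top/(1-d),&d\ne1,\\ T_0,&d=1.\end{cases}\tag{16}
$$

In both cases every $a$ admits some $w$, and $|\Sigma a|^2+w^2=|a|^2+w^2$. Hence $\Sigma$ is orthogonal. ∎

By Lemma 4.2, $\mathcal D(x)$ is given by $e-\varphi=\Sigma(e+\varphi)$ with $\Sigma\in\mathbb O(n)$. It is parametrised by $a$, so its dimension is $n$. Since $|a|=|b|$, it satisfies the power balance

$$
e^\top\varphi=0\qquad\text{for all }(\varphi,e)\in\mathcal D(x).\tag{17}
$$

Thus it is a Dirac structure, and (7a) holds with

$$
F=\Sigma+I,\qquad E=\Sigma-I.\tag{18}
$$

Finally, $EF^\top+FE^\top=2\Sigma\Sigma^\top-2I=0$ and $F-E=2I$, which gives (7b). This proves (i).

### 4.2 Explicit representation of the Dirac structure

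By (8), the columns of $(F_{\rm C}\ E_{\rm Sf}\ F_{\rm Se})$ are independent. Extend them by columns of $F_{\rm R}$ to a basis of the column space of $(F_{\rm C}\ F_{\rm R}\ E_{\rm Sf}\ F_{\rm Se})$. This gives a splitting with (a) and (b).

Now take any such splitting and put $Y_1=(E_{\rm C}\ E_{\rm R,1}\ F_{\rm Sf}\ E_{\rm Se})$. After regrouping its terms, the first equation of (7b) reads

$$
X_1Y_1^\top+Y_1X_1^\top+E_{\rm R,2}F_{\rm R,2}^\top+F_{\rm R,2}E_{\rm R,2}^\top=0.\tag{19}
$$

Suppose $X^\top v=0$, that is, $X_1^\top v=0$ and $E_{\rm R,2}^\top v=0$. By (b), also $F_{\rm R,2}^\top v=0$. Applying (19) to $v$ leaves $X_1Y_1^\top v=0$, so $Y_1^\top v=0$ by (a). Thus $v$ is orthogonal to every column of $(F\ E)$, and $v=0$ by (7b). Hence the square matrix $X$ is invertible.

With $\hat u=(u_{\rm C};u_{\rm R};u_{\rm P})$ and $\hat y=(y_{\rm C};y_{\rm R};y_{\rm P})$, the equation in (7a) is $X\hat y+Y\hat u=0$. Equivalently, $\hat y=Z\hat u$ with $Z$ as in (11). By (17), $\hat u^\top Z\hat u=e^\top\varphi=0$ for every $\hat u$, so $Z$ is skew-symmetric. This proves (ii).

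### 4.3 Formulation of an explicit port-Hamiltonian system

Put $W=I+\tilde RZ_{\rm RR}$. Since $\tilde R$ is symmetric and $Z_{\rm RR}$ is skew-symmetric,

$$
W\tilde R+\tilde RW^\top=2\tilde R.\tag{20}
$$

If $W^\top v=0$, then (20) gives $v^\top\tilde Rv=0$, and so $\tilde Rv=0$ because $\tilde R\succeq0$. Then $0=W^\top v=v-Z_{\rm RR}\tilde Rv=v$. Hence $\tilde K=W^{-1}$ exists. Multiplying (20) by $\tilde K$ on the left and $\tilde K^\top$ on the right gives

$$
B=2\tilde K\tilde R\tilde K^\top\succeq0.\tag{21}
$$

Next, set

$$
z=\begin{pmatrix}u_{\rm C}\\u_{\rm P}\end{pmatrix},\qquad
L=\begin{pmatrix}Z_{\rm CR}\\-Z_{\rm RP}^\top\end{pmatrix},\qquad
Z_0=\begin{pmatrix}Z_{\rm CC}&-Z_{\rm CP}\\Z_{\rm CP}^\top&Z_{\rm PP}\end{pmatrix}.
$$

Then (10) says that $y_{\rm R}=L^\top z+Z_{\rm RR}u_{\rm R}$ and $(y_{\rm C};y_{\rm P})=Z_0z-Lu_{\rm R}$. Given the first equation, (12) is equivalent to $Wu_{\rm R}=-\tilde RL^\top z$, that is, to $u_{\rm R}=-\tilde K\tilde RL^\top z$. So (10) and (12) can be solved for the resistive variables exactly when

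$$
(y_{\rm C};y_{\rm P})=(Z_0+L\tilde K\tilde RL^\top)z.\tag{22}
$$

The skew-symmetric and symmetric parts of $\tilde K\tilde R$ are $A/2$ and $B/2$. Those of the matrix in (22) are therefore

$$
Z_0+\tfrac12LAL^\top=\begin{pmatrix}-J&-G\\G^\top&M\end{pmatrix},\qquad
\tfrac12LBL^\top=\begin{pmatrix}R&P\\P^\top&S\end{pmatrix},
$$

with the blocks listed in (13). Together with (21), this gives (5). By (2), $y_{\rm C}=-\dot x$ and $u_{\rm C}=\nabla H$, so (22) is (4) with $u=u_{\rm P}$ and $y=y_{\rm P}$. This proves (iii).

### 4.4 Necessary and sufficient conditions

Sufficiency is the content of (i)–(iii). Condition (8) implies (14) because a subfamily of independent columns is independent.

Suppose that a formulation with Property 2.4 exists, and let $(E_{\rm Sf}\ F_{\rm Se})v=0$. The input of (4) can take any value, so some element of $\mathcal D(x)$ has $u_{\rm P}=v$. By (7a), adding $v$ to its component $y_{\rm P}$ gives another element of $\mathcal D(x)$. This changes $e^\top\varphi$ by $u_{\rm P}^\top v=|v|^2$. Both elements satisfy (17), so $v=0$. Hence (14) holds, and the proof of Theorem 3.1 is complete. ∎

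## 5 Main practical result

The proof gives the following procedure. The case distinction in (16) and the splitting depend on $x$ in general. For an unmodulated bond graph, one run serves all states.

**Algorithm 1.** *Input:* a bond graph with the laws (1)–(3), and a state $x$.

1. Compute $-\Psi^{-1}\Phi$ for each interior element and assemble $T$ in (15).
2. Apply (16) once for each entry of $w$. Obtain $F$ and $E$ from (18).
3. If (14) fails at $x$, stop: there is no formulation with Property 2.4.
4. If (8) fails at $x$, stop: the sufficient condition does not apply.
5. Choose a splitting with (a) and (b), and compute $Z$ from (11).
6. If (3) has the form (12) for this splitting, return the matrices (13). Otherwise report that (12) fails for it.

All splittings that reach (13) give the same result. Indeed, (22) is the relation between $z$ and $(y_{\rm C};y_{\rm P})$ imposed by (1) and (3), and these laws do not involve a splitting.

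## 6 Academic example

Let $N=1$. Attach a storage and a resistor with constant $D>0$ to a 1-junction. Let bond 1 lead from the junction to a transformer of ratio $U(x)=1+x^2$, and let bond 2 lead back to the junction. All four bonds carry the same flow $f$, and the remaining laws in (1) are

$$
x^2f=0,\qquad e_2=(1+x^2)e_1,\qquad e_2=e_1+e_{\rm C}+e_{\rm R}.
$$

**The case $x\ne0$.** Here $f=0$, while $e_{\rm C}$ and $e_{\rm R}$ are arbitrary. Thus $\Sigma=I$, $F=2I$ and $E=0$. The rank in (8) is full, and (b) forces $F_{\rm R,1}=F_{\rm R}$. We obtain $Z=0$, $\tilde R=1/D$ and $J=R=0$.

**The case $x=0$.** Here $f_{\rm C}=f_{\rm R}$ and $e_{\rm C}=-e_{\rm R}$. The effort $e_1=e_2$ is undetermined, so the elimination meets the case $d=1$ of (16). The exterior waves satisfy $b_{\rm C}=-a_{\rm R}$ and $b_{\rm R}=-a_{\rm C}$, which gives

$$
\Sigma=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad
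F=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
E=\begin{pmatrix}-1&-1\\-1&-1\end{pmatrix}.
$$

The rank in (8) is again full, but now (a) forces $F_{\rm R,2}=F_{\rm R}$. Formula (11) yields

$$
\begin{pmatrix}-f_{\rm C}\\e_{\rm R}\end{pmatrix}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}e_{\rm C}\\-f_{\rm R}\end{pmatrix}.
$$

With $\tilde R=D$, we obtain $J=0$ and $R=D$.

The example confirms Remarks 3.2 and 3.3. Without the minus sign in (11), we would get the false relation $e_{\rm R}=e_{\rm C}$ at $x=0$. No single splitting satisfies (a) and (b) at all states. Another kernel representation would not help, since any two differ by an invertible left factor. Finally, $R(x)$ jumps at $x=0$, although $U(x)$ is smooth and nowhere zero.

## 7 Conclusion

In wave variables, a junction structure is an orthogonal matrix, and its interior variables can be removed by scalar substitution. The explicit representation, the port-Hamiltonian formulas and the necessary condition then follow from (19), (20) and the power balance, respectively. This proves the theorem of Pfeifer et al. under its original hypotheses, with the sign restored and the splitting chosen at each state.

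## Appendix A: Dirac structures

We use only the following terminology from [18]. A *Dirac structure* is an $n$-dimensional subspace of $\mathbb R^n\times\mathbb R^n$ whose elements $(\varphi,e)$ satisfy $e^\top\varphi=0$. A description of it in the form (7) is a *kernel*, or implicit, representation. A description $\hat y=Z\hat u$ with $Z=-Z^\top$ is an *input-output*, or explicit, representation. Here $\hat u$ contains one variable from each scalar flow-effort pair, and $\hat y$ contains the other in the same position.
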